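# LEARNING TO PRICE A REUSABLE RESOURCE: MINIMAX REGRET UNDER ADVERSARIAL REQUESTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study a platform that rents out $B$ reusable units over $T$ rounds. In each round it posts one of $N$ offers, such as price lists, and receives a request with adversarial payment, size and duration. The benchmark is the revenue of the best static offer, with no multiplicative loss. We determine the minimax regret without any bound on durations. If the responses to all offers are revealed, it is $\Theta(\sqrt{BT\log N})$. If only the response to the posted offer is seen, it is $\widetilde\Theta\big((B^2NT^2)^{1/3}\big)$ for every $B\ge12$. In the second setting the benchmark's occupancy is hidden, and relearning it after each price change suggests a rate of $T^{3/4}$. We reach $T^{2/3}$ by exploring on a random branching set and using the revenue of trend-following bets to cancel the resulting covariance. The lower bound makes first-come first-served admission execute a program whose memory is stored in running jobs.

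## 1 INTRODUCTION

Providers of GPUs, vehicles and rooms sell capacity that later comes back. Accepting a job is an irrevocable commitment whose length the customer chooses. A price therefore affects revenue long after it is posted, which makes prices hard to learn.

*Online Reusable Resource Allocation with Adversarial Requests* (Anonymous, n.d.) proposes learning from pricing experts when requests follow no statistical model. Its algorithm runs Hedge on blocks as long as the maximum duration and leaves every second block idle so that capacity recovers. It thus needs a duration bound, loses a factor of two, and must see the value of every request. We ask what it costs to learn the best pricing expert when none of these concessions is made.

**Our results and techniques.** We first remove the duration bound and the factor of two. Our algorithm decides in advance, at random, when it will next change experts, and it declines only the jobs that would outlast that time. Long jobs are declined often, but an expert can run few of them. This gives the optimal full-feedback regret $\Theta(\sqrt{BT\log N})$ (Theorem 1).

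Our main result concerns posted offers. While one offer is posted, the platform cannot see what another would have sold. It loses track of the other offer's occupancy, and two runs from different occupancies may never merge. Relearning the occupancy during a stay of $\ell$ rounds costs $\widetilde O(B\sqrt\ell)$. Running a standard bandit algorithm over such stays gives regret $\widetilde O(BT/\sqrt\ell+\sqrt{NT\ell})$, which is at best of order $T^{3/4}$.

We prove the bound $O\big((B^2NT^2)^{1/3}\log^2T\big)$ (Theorem 2). The relearning cost is concave, so exploration is cheap if it is clustered at every time scale. Clustered samples are strongly correlated, which would ordinarily ruin the estimates. However, their covariance is large only when an offer's recent advantage predicts its coming advantage. A suitable bet on the recent leader earns exactly the amount that the covariance costs.

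This rate is optimal in each of $B$, $N$ and $T$, up to logarithms (Theorem 3). The dependence on $B$ and $T$ is already forced by two price lists and customers who buy whenever their value reaches the price (Theorem 4).

## 2 RELATED WORK

Against the offline optimum, adversarial reusable allocation has logarithmic lower bounds on the competitive ratio (Lipton & Tomkins, 1994; Ekbatani et al., 2025). Under stochastic demand, static prices have strong guarantees (Besbes et al., 2019) and good policies can be learned (Zhang & Cheung, 2022). Adversarial regret against a static price was studied for unlimited supply by Kleinberg & Leighton (2003).

The closest works are Chawla et al. (2017) and Emek et al. (2020). Chawla et al. combine scheduling mechanisms under full information, with $\sqrt T$ regret that grows with the longest job window. They also treat incentives and deadlines, and they normalize values per unit of time, whereas we normalize per job. When their experts cannot be simulated, they obtain a $T^{2/3}$ rate against a modified benchmark that is restarted at random. Our benchmark is never restarted. Emek et al. learn stateful pricing policies from elicited valuations, with bounds that grow with the number of time slots on sale. Their bandit variant still reveals the whole transition function, so the benchmark's state is known. For general policies with hidden state, Feige et al. (2014) prove a lower bound of $\Omega(T/\log^{3/2}T)$.

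Several of our tools have precedents. Lazy resampling of experts appears in Geulen et al. (2010), and expert-specific learning rates in Gaillard et al. (2014) and Chen et al. (2021). Payoffs with a square-root penalty per interval appear in Panigrahy & Popat (2013), and interval regret with switching costs in Daniely & Mansour (2019). Our estimator is multilevel in the sense of Giles (2008). The lower bound uses the resilient functions of Chor et al. (1985) and reduces from Dekel et al. (2014). To our knowledge, the covariance cancellation and the resulting minimax rates are new.

## 3 PROBLEM STATEMENT AND PRELIMINARY

**Problem setup.** Let $B\ge1$ and $N,T\ge2$ be integers. A job $(f,x,\lambda)$ has payment $f\in[0,1]$, integer size $x\in[B]$ and integer duration $\lambda\ge1$. If accepted in round $t$, it occupies $x$ units in rounds $t,\dots,t+\lambda-1$. At most $B$ units may be occupied at once. Durations are arbitrary, and we truncate them at the horizon.

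Before play, an adversary fixes a response $r_t(i)$ for every round $t$ and offer $i\in[N]$. A response is either a job or no request. In round $t$ the platform posts an offer $i_t$, sees $r_t(i_t)$, and accepts or rejects it. It sees the request even when it has no room for it. Responses to different offers may be unrelated. In particular, a customer may choose a size and duration in reaction to the prices, as in flexible allocation.

Under **posted feedback** the platform observes nothing else. Under **full feedback** it also sees all of $r_t(\cdot)$ at the end of the round.

**The benchmark.** The static policy $i$ starts with all units free, always posts offer $i$, and accepts every job that fits. Let $G_i$ be its revenue and $\mathrm{Rev}$ the platform's revenue. The regret is
$$\max_{i\in[N]}G_i-\mathbb E[\mathrm{Rev}].$$

We write $L=\ln(2T)$. For a distribution $p$ on $[N]$ and $y,z\in\mathbb R^N$, we put
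$$\mathrm{Cov}_p(y,z)=\sum_jp_jy_jz_j-\langle p,y\rangle\langle p,z\rangle,\qquad \mathrm{Var}_p(y)=\mathrm{Cov}_p(y,y).$$

## 4 LEASE BASED ALGORITHM

We first show how to combine experts that make irrevocable commitments. The general form is needed in Section 5.

Fix an interval $I$ of rounds and a finite set of experts. Expert $e$ has a known window $J_e\subseteq I$, which is an interval, a rate $\eta_e\in(0,\frac12]$, and a weight $w_e>0$, with $\sum_ew_e=1$. It accepts a feasible set of jobs that all start and finish in $J_e$, and it earns $G_e$. Its decisions do not depend on the platform's coins. We assume that in each round the platform can imitate any one expert and then learns the decisions of all experts.

An expert is *awake* from the start of its window to the end of $I$. At least one expert is awake in the first round. Let $w_{\rm late}$ be the total weight of the others.

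---
**Algorithm 1** Lease Algorithm

1. Set $p_1=w$, draw an expert from $p_1$, and give it a lease. A lease for $e$ has a fresh geometric length $\ell\ge1$ with $\Pr[\ell\ge j]=(1-\eta_e)^{j-1}$.
2. In each round $t$ of $I$:
   - Imitate the current expert, but reject any job that would outlast its lease.
   - Set $g_t(e)=f(1-\eta_e)^{\lambda-1}$ if $e$ accepts a job $(f,x,\lambda)$, and $g_t(e)=0$ otherwise.
   - Let $\bar g_t$ be the average of $g_t(e)$ over awake experts, with weights proportional to $\eta_ep_t(e)$.
   - Set $p_{t+1}(e)=p_t(e)\big(1+\eta_e(g_t(e)-\bar g_t)\big)$ for awake $e$, and $p_{t+1}(e)=p_t(e)$ otherwise.
   - If the lease ends, draw a new expert with probability proportional to $p_{t+1}(e)-(1-\eta_e)p_t(e)$, and give it a lease.

---

**Lemma 1.** *If all units are free at the start of $I$, then Algorithm 1 is feasible and all its jobs finish in $I$. For every family $\mathcal F$ of experts with disjoint windows,*
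$$\mathbb E[\mathrm{Rev}]\ge\sum_{e\in\mathcal F}\Big(G_e-\frac{\ln(1/w_e)}{\eta_e}-2B\eta_e|J_e|\Big)-\sum_e\frac{w_e}{\eta_e}-|I|\,w_{\rm late}.$$

**Theorem 1.** *Under full feedback, regret at most $2\sqrt{2BT(1+\ln N)}$ is achievable. For $T\ge2B$, every algorithm has regret $\Omega\big(\min\{T,\sqrt{BT\ln N}\}\big)$ on some instance.*

The proofs are in Appendix A.

**Remark on general experts.** The upper bound uses only two properties of the constraints: a subset of a feasible schedule is feasible, and at most $B$ jobs run at once. It therefore applies to any $N$ online algorithms that can be simulated, including algorithms that choose job sizes. Up to the additive regret, the combination inherits the best of their competitive ratios.

## 5 POSTED PRICE ALGORITHM

### 5.1 STAYING WITH ONE OFFER

Let $A=\lceil6B\sqrt L\rceil$, and cut time into *segments* of $A^2$ rounds. A *node of level $k$* is a dyadically aligned run of $2^k$ segments inside $[T]$. A node $I$ of positive level has an earlier half $I_0$ and a later half $I_1$.

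A *state* $\sigma\in\{0,\dots,T\}^B$ lists the remaining busy time of every unit. Let $A^2v_i(I)$ be the largest revenue that static policy $i$ can collect in $I$, over all states at the start of $I$. For $I$ of level $k$, define
$$u_i(I)=\begin{cases}0,&k=0,\\ \max\{v_i(I)-2^{k/2},\ u_i(I_0)+u_i(I_1)\},&k\ge1.\end{cases}$$
For $k\ge1$ put $\delta_i(I)=u_i(I)-u_i(I_0)-u_i(I_1)$. We regard $u(I)$ and $\delta(I)$ as vectors in $\mathbb R^N$.

**Lemma 2.** *Let $I$ be a node of level $k$ and let $i$ be an offer.*

1. *We have $0\le u_i(I)\le2^k$ and $u_i(I)\ge v_i(I)-2^{k/2}$. If $k\ge1$, then $0\le\delta_i(I)\le2^{k/2}$.*
2. *There is a procedure $\mathrm{Stay}(I,i)$ that posts $i$ throughout $I$, starts and ends with all units free, and earns at least $A^2\big(u_i(I)-2^{k/2}\big)$ in expectation. If $k\ge1$, its observations determine $\delta_i(I)$.*

Thus $u_i$ nearly dominates the unobservable benchmark, is nearly attainable, and is nearly additive.

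### 5.2 BRANCHING EXPLORATION

Fix $K\ge1$ and $m=2^K$. A *block* is a node of level $K$. Set
$$q=2^{-1/2},\qquad\gamma_k=\tfrac14\,2^{-k/2},\qquad\eta=\frac1{128\,mNKL},\qquad\beta_k=4\eta m\,2^{-k}.$$

---
**Algorithm 2** Branching Exploration Algorithm

Start with $p$ uniform on $[N]$. For each block $I$ in turn, compute $H=\mathrm{Play}(I,0)$, multiply each $p_j$ by $e^{\eta H_j}$, and normalize. Reject all jobs after the last complete block.

$\mathrm{Play}(I,z)$, for a node $I$ of level $k$ and $z\in\mathbb R^N$, first labels $I$. If $k=0$, the label is *exploit*. Otherwise it is *split* with probability $q$, *probe* with probability $\gamma_k$, and *exploit* with the remaining probability.

- **Split:** Compute $H_0=\mathrm{Play}(I_0,z)$ and then $H_1=\mathrm{Play}(I_1,z+\beta_kH_0)$. Return $(H_0+H_1)/q$.
- **Probe:** Draw $j$ uniformly and run $\mathrm{Stay}(I,j)$. Return $(N/\gamma_k)\,\delta_j(I)\,\mathbf e_j$.
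- **Exploit:** Draw $j$ with probability $\pi_j=p_j(1+z_j-\langle p,z\rangle)$, using $p$ instead if $\pi$ has a negative entry. Run $\mathrm{Stay}(I,j)$ and return $0$.

---

**Theorem 2.** *Under posted feedback, regret $O\big((B^2NT^2)^{1/3}\log^2T\big)$ is achievable for all $B$, $N$ and $T$. If $T\ge8A^2NL^2$, it is achieved by Algorithm 2, where $m$ is the largest power of two not exceeding $\big(T/(A^2NL^2)\big)^{2/3}$. Otherwise every algorithm achieves it.*

The proofs are in Appendix B.

**Remark on the design.** A block reaches $\sqrt{m/2^k}$ nodes of level $k$ on average, and each costs about $2^{k/2}$ in units of $A^2$. A whole level therefore costs about as much as one uninterrupted stay on the block. The drawback is that the estimate $H$ can have variance of order $m^2$. The term $\beta_kH_0$ tilts the later half of a node toward the offers that did well in the earlier half. Its coefficient is chosen so that its expected gain equals the covariance part of Hedge's second-order error, whatever the sign of that part.

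## 6 LOWER BOUNDS FOR POSTED FEEDBACK

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. If $B\ge12$, $N\ge2$ and $T\ge CB^2N$, then every algorithm with posted feedback has regret at least $c\,(B^2NT^2)^{1/3}/\log T$ on some instance.*

In the hard instance, each static policy stores $\Theta(B)$ bits in the completion times of its running jobs. Each bit later decides whether $\Theta(B)$ units are sold at once or kept for uncertain demand. The platform can learn these bits only by posting one offer for $\Theta(B^2)$ rounds, so a change of offer costs $\Theta(B^2)$.

The effect also occurs with ordinary buyers. Call a customer *single-minded* if she has a fixed job size and duration and a private value, and requests the job exactly when her value is at least the quoted price. A *price list* assigns a price to each of finitely many public customer classes.

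**Theorem 4.** *There are absolute constants $c,C>0$ with the following property. If $B\ge12$ and $T\ge CB^2\log T$, there are two price lists on four classes for which every algorithm with posted feedback has regret at least $c\,(B^2T^2)^{1/3}/\log^{5/3}T$ on some sequence of single-minded customers.*

The proofs are in Appendix C.

## 7 CONCLUSION

The best static offer for a reusable resource can be learned from adversarial requests of any duration. The minimax regret is $\Theta(\sqrt{BT\log N})$ with full feedback and $\widetilde\Theta((B^2NT^2)^{1/3})$ with posted feedback, in the parameter ranges of Theorems 1 and 3.

Three questions remain. The procedure Stay enumerates $(T+1)^B$ states, so Algorithm 2 runs in polynomial time only for fixed $B$. The posted-feedback lower bounds use $B\ge12$ and jobs of several sizes, so unit demands may admit better rates. Finally, our platform sees the requests that it turns away, and we have not treated feedback from sales alone.

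## A PROOFS FOR RESULTS IN SECTION 4

### A.1 PROOF OF LEMMA 1

**Step 1: Feasibility and expected revenue.** Every running job was accepted during the current lease, so it belongs to the current expert's schedule. This proves feasibility.

The vectors $p_t$ do not depend on the platform's coins. The choice of $\bar g_t\in[0,1]$ preserves their total mass, and $p_{t+1}(e)\ge(1-\eta_e)p_t(e)$.

Suppose that the expert in round $t$ has law $p_t$. By memorylessness, the lease ends in this round with probability $\sum_e\eta_ep_t(e)$. This number is also the sum of the resampling weights. Hence the expert in round $t+1$ has law $p_{t+1}$.

Given that the current expert is $e$, its lease covers a job of duration $\lambda$ with probability $(1-\eta_e)^{\lambda-1}$. Therefore $\mathbb E[\mathrm{Rev}]=\sum_t\langle p_t,g_t\rangle$.

**Step 2: A potential identity.** The update gives
$$\sum_e\frac{p_{t+1}(e)-p_t(e)}{\eta_e}=\langle p_t,g_t\rangle-\bar g_t\sum_{e\text{ awake}}p_t(e).$$
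The awake mass is at least $1-w_{\rm late}$. Summing over $t$ yields
$$\mathbb E[\mathrm{Rev}]\ge\sum_{t\in I}\bar g_t-\sum_e\frac{w_e}{\eta_e}-|I|\,w_{\rm late}.\tag{1}$$

**Step 3: One window.** Expert $e$ has mass $w_e$ at the start of $J_e$ and mass at most $1$ at its end. Since $\ln(1+y)\ge y-y^2$ for $|y|\le\frac12$,
$$\sum_{t\in J_e}\bar g_t\ge\sum_{t\in J_e}g_t(e)-\frac{\ln(1/w_e)}{\eta_e}-\eta_e|J_e|.$$
The durations of the jobs of $e$ sum to at most $B|J_e|$. Also $f(1-\eta_e)^{\lambda-1}\ge f-\eta_e\lambda$. Hence $\sum_{t\in J_e}g_t(e)\ge G_e-B\eta_e|J_e|$.

Sum these bounds over $\mathcal F$, use $\bar g_t\ge0$ in the remaining rounds, and substitute into (1). ∎

### A.2 PROOF OF THEOREM 1

**Upper bound.** Apply Lemma 1 to the $N$ static policies, with windows $[T]$, weights $1/N$ and a common rate $\eta$. The regret is at most $(1+\ln N)/\eta+2B\eta T$. Take $\eta=\sqrt{(1+\ln N)/(2BT)}$. If this exceeds $\frac12$, the claimed bound exceeds $T$ and is trivial.

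**Lower bound.** Use $S=\lfloor T/(2B)\rfloor$ epochs of $2B$ rounds. All jobs have size one and last to the end of their epoch. Draw independent fair bits $Y_s$ and $\theta_s(i)$.

In the first $B$ rounds of epoch $s$, offer $i$ receives jobs paying $\frac12$ if $\theta_s(i)=0$, and no requests otherwise. In the last $B$ rounds, every offer receives jobs paying $Y_s$.

The platform reserves capacity before it learns $Y_s$, so it earns at most $B/2$ per epoch in expectation. Static policy $i$ earns $B/2+B\theta_s(i)(Y_s-\frac12)$. The expected regret is therefore at least
$$\frac B4\,\mathbb E\max_i\sum_{s=1}^S(2\theta_s(i)-1)(2Y_s-1).$$
These $N$ sums are independent simple random walks. Their expected maximum is $\Omega(\min\{S,\sqrt{S\ln N}\})$, by the standard binomial estimate. ∎

## B PROOFS FOR RESULTS IN SECTION 5

### B.1 PROOF OF LEMMA 2

**Part 1.** We have $0\le v_i(I)\le2^k$, which gives the bounds on $u_i$ by induction. A run through $I$ enters $I_1$ in some state, so
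$$v_i(I)\le v_i(I_0)+v_i(I_1)\le u_i(I_0)+u_i(I_1)+\sqrt2\cdot2^{k/2}.$$
Thus $0\le\delta_i(I)\le(\sqrt2-1)2^{k/2}$.

**Part 2.** Posting $i$ throughout $I$ reveals $r_t(i)$ for all $t\in I$. These responses determine $\delta_i(I)$. They also allow the following experts to be simulated.

For each node $J\subseteq I$ and state $\sigma$, expert $(J,\sigma)$ runs static policy $i$ on $J$ from $\sigma$. It keeps only those accepted jobs that finish in $J$. It drops at most $B$ jobs, because all dropped jobs occupy the last round of $J$. Give this expert window $J$, rate $\sqrt{L/|J|}\le\frac16$, and weight
$$w=\frac1{2|I|^2(T+1)^B}.$$
Then $\ln(1/w)\le3BL$. There are at most $|I|$ nodes in $I$, so these weights total at most $1/(2|I|)$. Give the remaining weight to an expert that rejects everything, with window $I$ and rate $\frac12$. The procedure Stay is Algorithm 1 on these experts.

Unfolding the definition writes $u_i(I)$ as a sum of terms $v_i(J)-2^{\mathrm{level}(J)/2}$ over disjoint nodes $J$, possibly none. For each such $J$, choose the state that attains $v_i(J)$. The dropped jobs and the penalty in Lemma 1 together cost at most
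$$B+3B\sqrt{L|J|}+2B\sqrt{L|J|}\le A\sqrt{|J|}=A^22^{\mathrm{level}(J)/2}.$$
The last two terms of Lemma 1 cost at most $\sqrt{|I|}+\frac12\le A^22^{k/2}$. ∎

### B.2 PROOF OF THEOREM 2

If $T<8A^2NL^2$, then $T=O\big((B^2NT^2)^{1/3}L\big)$, and there is nothing to prove. Otherwise $4\le m\le T$ and $N\le T$. We measure revenue in units of $A^2$ and put $n=T/A^2$.

Draw a label and a uniform probe offer for every node of every block in advance, independently. Call this collection the *design*. The vector $H(I)$ that Play would return at $I$ depends only on the design inside $I$. It is therefore defined even when $I$ is not reached. Induction on the level gives
$$\mathbb E H(I)=u(I),\tag{2}$$
since the split case contributes $u(I_0)+u(I_1)$ and the probe case contributes $\delta(I)$.

The design also determines every distribution $p$ and every argument $z(I)$. A node of level $k$ is reached with probability $q^{K-k}$.

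**Step 1: The estimates are bounded with high probability.** Define $Z(I)=0$ at exploit nodes, $Z(I)=1$ at probe nodes, and $Z(I)=q\,(Z(I_0)+Z(I_1))$ at split nodes. Since $q^2=\frac12$, induction gives
$$\|H(I)\|_\infty\le4N2^kZ(I),\qquad Z(I)\le2^{k/2}.\tag{3}$$

Let $a_k=\gamma_1+\dots+\gamma_k<0.61$. We claim that
$$\mathbb Ee^{\xi Z(I)}\le1+a_k\xi+4\xi^2\qquad\text{for }0\le\xi\le\tfrac14.$$
This is clear at level $0$. For the inductive step, put $y=a_{k-1}q\xi+2\xi^2$, so that $y\le\xi$. Independence of the two halves gives
$$\mathbb Ee^{\xi Z(I)}-1\le q(2y+y^2)+\gamma_k(\xi+\xi^2)\le a_k\xi+(5q+\tfrac14)\xi^2\le a_k\xi+4\xi^2.$$

In particular $\mathbb Ee^{Z(I)/4}\le2$. Let $\mathcal G$ be the event that $Z(I)\le16L$ at every node. There are at most $T$ nodes, so
$$\Pr[\mathcal G^c]\le2Te^{-4L}=\frac1{8T^3}.\tag{4}$$

On $\mathcal G$, each increment $\beta_kH(I_0)$ lies in $[0,1/K]^N$. Hence every $z(I)$ lies in $[0,1]^N$. The corresponding vector $\pi(I)$, defined as in Algorithm 2, is then a probability distribution. Moreover $\eta H(I)\in[0,1]^N$ for every block $I$.

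**Step 2: Revenue of a block.** Fix a block $I^\star$ with distribution $p$. In the following sums $k$ is the level of $I$. Define
$$\Gamma=\sum_{I\text{ reached and split}}\beta_k\,\mathrm{Cov}_p\big(H(I_0),u(I_1)\big),$$
$$W=\sum_{I\text{ reached}}2^{k/2}+\sum_{I\text{ reached and probed}}2^k.$$
Put
$$\Phi(I)=\langle\pi(I),u(I)\rangle=\langle p,u(I)\rangle+\mathrm{Cov}_p(z(I),u(I)).$$
At a reached split node,
$$\Phi(I_0)+\Phi(I_1)=\Phi(I)-\langle\pi(I),\delta(I)\rangle+\beta_k\mathrm{Cov}_p\big(H(I_0),u(I_1)\big).$$

Condition on a design in $\mathcal G$ and apply Lemma 2. At a split node, $\langle\pi(I),\delta(I)\rangle\le2^{k/2}$. An exploit node earns at least $\Phi(I)-2^{k/2}$ in expectation. A probe node earns at least $0\ge\Phi(I)-2^k$. Telescoping over the tree shows that the conditional expected revenue of the block is at least
$$\langle p,u(I^\star)\rangle+\Gamma-W.\tag{5}$$

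Without conditioning, the expected number of reached nodes of level $k$ is $2^{(K-k)/2}$. Therefore
$$\mathbb EW\le\tfrac54(K+1)\sqrt m.\tag{6}$$

**Step 3: The covariance cancels.** Now condition only on the designs of earlier blocks, which fix $p$. Put
$$Q(I)=\mathbb E\,\mathrm{Var}_p(H(I)),\qquad C(I)=\mathrm{Cov}_p(u(I_0),u(I_1)).$$
The probe case contributes at most
$$\frac{\gamma_k}N\sum_jp_j\Big(\frac{N\delta_j(I)}{\gamma_k}\Big)^2\le4N2^{3k/2}$$
to $Q(I)$. By (2) and the independence of the two halves,
$$Q(I)\le q^{-1}\big(Q(I_0)+Q(I_1)+2C(I)\big)+4N2^{3k/2}.$$
Unrolling over the nodes of positive level gives
$$Q(I^\star)\le2\sum_Iq^{-(K-k+1)}C(I)+4NKm^{3/2}.$$

A node is reached and split with probability $q^{K-k+1}$, and this event is independent of $H(I_0)$. Since $\beta_k=2\eta\,q^{-2(K-k+1)}$,
$$\mathbb E\Gamma=\sum_Iq^{K-k+1}\beta_kC(I)=2\eta\sum_Iq^{-(K-k+1)}C(I).$$
The terms $C(I)$ cancel exactly, and we obtain
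$$\mathbb E\big[\eta\,\mathrm{Var}_p(H(I^\star))-\Gamma\big]\le4\eta NKm^{3/2}\le\sqrt m.\tag{7}$$

**Step 4: Hedge analysis.** A superscript $b$ marks quantities belonging to block $b$. Fix an offer $i$. On $\mathcal G$, the inequality $e^y\le1+y+y^2$ for $y\le1$ gives
$$\ln\sum_jp^b_je^{\eta H^b_j}\le\eta\langle p^b,H^b\rangle+\eta^2\mathrm{Var}_{p^b}(H^b).$$
The left sides sum to at least $\eta\sum_bH_i^b-\ln N$. Combining this with (5), the conditional expected revenue on $\mathcal G$ is at least
$$X=\sum_b\Big(H_i^b+\langle p^b,u^b-H^b\rangle+\Gamma^b-\eta\mathrm{Var}_{p^b}(H^b)-W^b\Big)-\frac{\ln N}\eta.$$

For every design, (3) gives $H_i^b\le4Nm^{3/2}$ and
$$\Gamma^b\le\sum_{k=1}^K2^{K-k}\beta_k\cdot4N2^{3k/2}\cdot2^k\le m^{3/2}.$$
Also $\langle p^b,u^b\rangle\le m$. Hence $X\le6Nn\sqrt m\le6T^3$ always. Revenue is nonnegative, so (4) shows that the expected revenue is at least $\mathbb EX-1$.

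By (2), (6) and (7),
$$\mathbb EX\ge\sum_bu_i^b-O\Big(\frac{nK}{\sqrt m}\Big)-\frac{\ln N}\eta.$$

**Step 5: Final bound.** Static policy $i$ enters each block in some state, and it earns at most $m$ after the last complete block. By Lemma 2,
$$G_i/A^2\le\sum_b(u_i^b+\sqrt m)+m.$$
Both $K$ and $\ln N$ are $O(L)$. The regret in units of $A^2$ is therefore
$$O\Big(mNL^3+\frac{nL}{\sqrt m}\Big)=O\big(N^{1/3}n^{2/3}L^{5/3}\big).$$
Multiplying by $A^2=O(B^2L)$ completes the proof. ∎

## C PROOFS FOR RESULTS IN SECTION 6

We use Theorem 2 of Dekel et al. (2014) in the following form. Suppose a randomized bandit algorithm plays arms $j_1,\dots,j_S\in[N]$, where $S\ge\max\{N,6\}$. Then some fixed losses $\ell_s(i)\in[0,1]$ satisfy
$$\mathbb E\Big[\sum_s\ell_s(j_s)+\sum_{s\ge2}\mathbb I\{j_s\ne j_{s-1}\}\Big]-\min_i\sum_s\ell_s(i)\ge\frac{N^{1/3}S^{2/3}}{100\log_2S}-1.\tag{8}$$
The final $-1$ removes their charge for the first round.

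### C.1 PROOF OF THEOREM 3

Put $d=\lfloor B/12\rfloor$, $\nu=2d+4$ and $M=B-\nu$. Then $M\ge B/2\ge6$. Jobs pay zero unless stated otherwise. Replacing zero by $1/T$ would change any revenue by at most one.

**Step 1: Static admission executes programs.** We simulate a machine with $\nu$ one-bit memory cells and a four-bit control word $c\in\{0,\dots,15\}$. Its program is a fixed list of instructions. Each instruction occupies a fixed stretch of rounds, divided into consecutive *layers*, and each layer is divided into *slots*. A job *jumps to* a slot if it ends just before that slot begins.

The static policy maintains two invariants at the start of each instruction.

- Each cell is represented by a unit job. If the cell holds $1$, the job ends just before the next access to that cell. If it holds $0$, the job ends with the first layer of that access. If there is no next access, the job lasts to the horizon.
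- The other $M$ units are busy until slot $c$ of the instruction's first layer, and are then free.

The first $\nu$ rounds present unit jobs that set all cells to $0$, and they leave $c=0$. There are three kinds of instruction.

*Input* is used only when $c=0$. It consists of one round, containing a job of size $M$ that jumps to slot $y$ of the next instruction. It sets $c=y$. The symbol $y$ may depend on the posted offer. No other request depends on the offer.

*Access* reads a specified cell and replaces the pair $(c,b)$, where $b$ is the cell's bit, by a prescribed pair $(c',b')=\phi(c,b)$. It has three layers, with a slot for every value of the indicated index.

1. Slot $c$ presents a job of size $M+1$ jumping to slot $(c,1)$ of layer 2. It then presents a job of size $M$ jumping to slot $(c,0)$ of layer 2.
2. Slot $(c,b)$ presents a job of size $M+1$ jumping to slot $(c,b)$ of layer 3.
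3. Slot $(c,b)$ presents a unit job that stores $b'$ in the cell. It then presents a job of size $M$ jumping to slot $c'$ of the next instruction.

To verify this, note that at most one unit is free before the policy's own slot in layers 1 and 2, so nothing fits there. In its own slot of layer 1, the first job fits exactly when $b=1$. Otherwise the second job is accepted. In layer 2 the old memory job has ended, so $M+1$ units are free in the policy's own slot. In layer 3 no unit is free before that slot, and both of its jobs are accepted. In each layer, no unit is free after the policy's own slot.

*Bet* is used only when $c\in\{0,1\}$. It has one layer with two slots of $M$ rounds each. Slot $0$ presents $M$ unit jobs paying $\frac12$. Slot $1$ presents $M$ unit jobs paying a common amount $Y\in\{0,1\}$. All these jobs end with the instruction. The policy accepts exactly the jobs of slot $c$, and afterwards $c=0$.

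A jump to a nonexistent slot is never taken by a static policy, and we direct it to slot $0$.

**Step 2: The value of a bet.** Immediately before each bet we place a *sweep*, which accesses every cell exactly once. All unit jobs presented in the sweep pay $\frac12$. From the sweep and the bet, a static policy that enters the bet with word $c$ earns
$$\frac B2+Mc\Big(Y-\frac12\Big).\tag{9}$$

All paying jobs of the sweep and the bet occupy the last round of the bet. Suppose that an arbitrary platform accepts $a$ of the jobs paying $\frac12$, and let $\rho=\min\{M,B-a\}$. It earns at most
$$\frac a2+\rho Y\le\frac B2+\rho\Big(Y-\frac12\Big).\tag{10}$$
Here $\rho\in[0,M]$ is determined before slot $1$. In particular, the platform gains nothing by declining to store memory.

**Step 3: The program.** Fix matrices $R_1,\dots,R_{8d}\in\mathbb F_2^{d\times2}$ such that
$$\text{every nonzero }\alpha\in\mathbb F_2^d\text{ has }\alpha^\top R_h\ne0\text{ for more than }4d\text{ indices }h.\tag{11}$$
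Such matrices exist. For uniformly random matrices, each index succeeds with probability $\frac34$. By Hoeffding's inequality and a union bound, (11) fails with probability at most $2^de^{-d}<1$.

Given losses $\ell_s(i)$, put $\mu_s(i)=1-\ell_s(i)/2\in[\frac12,1]$. For each stage $s$ and each $b\in[d]$, draw a fair bit $Y_{s,b}$. For each offer, draw an *advice* bit $\theta_{s,b}(i)$ that equals $Y_{s,b}$ with probability $(1+\mu_s(i))/2$. All outcomes and advice errors are independent.

The cells form a four-bit accumulator and two $d$-bit registers. Stage $s$ has two phases.

*Key phase.* There are $8d$ groups of $d$ inputs. Each input gives each offer an independent uniform *key* $(y,y')\in\mathbb F_2^2\times\mathbb F_2^2$. Four accesses add the key to the accumulator and reset $c$. After group $h$, four accesses move the group sum $(\kappa_{s,h},\kappa'_{s,h})$ into $c$ and clear the accumulator. Then $2d$ accesses add $R_h\kappa_{s,h}$ to the first register, add $R_h\kappa'_{s,h}$ to the second, and reset $c$.

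At the end of every stage the first register has been cleared, and the registers exchange roles. Thus, after the key phase, the first register of static policy $i$ holds the *pad*
$$P_s(i)=\sum_hR_h\kappa_{s,h}(i)+\sum_hR_h\kappa'_{s-1,h}(i).\tag{12}$$
The second sum is zero when $s=1$.

*Betting phase.* For $b=1,\dots,d$, input the *mask* $\theta_{s,b}(i)+P_{s,b}(i)\in\mathbb F_2$. Perform a sweep that adds bit $b$ of the first register to $c$ and clears that bit. Then bet with outcome $Y_{s,b}$.

A stage takes $O(B^2)$ rounds. We run $S=\Theta(T/B^2)$ stages and leave the remaining rounds empty. Static policy $i$ enters each bet with $c=\theta_{s,b}(i)$. By (9),
$$\mathbb EG_i=\frac{SdB}2+\frac{dM}4\sum_s\mu_s(i).\tag{13}$$

**Step 4: What the platform can learn.** Reveal the masks of all offers to the platform at the end of each key phase. This can only help it.

A key of offer $i$ is *read* if $i$ is posted in its round. Let $j_s$ be the offer with the most keys read in stage $s$, with ties broken by index. Call offer $i$ *exposed* in stage $s$ if $i=j_s$ and either $s=1$ or $i=j_{s-1}$.

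Condition on the platform's coins, all outcomes and advice, and its observations through key phase $s$. Consider the unread first halves of the keys of stage $s$ and the unread second halves of the keys of stage $s-1$. None has influenced an observation, so they are still independent and uniform. They influence no later observation except the masks of stage $s$.

Suppose that $i$ is not exposed. In one of the phases contributing to (12), at most half of its keys were read. In that phase at most $4d$ groups were read completely. By (11), every nonzero linear functional of $P_s(i)$ depends on an unread key. Hence $P_s(i)$ is uniform. These pads are independent across offers.

It follows that the joint law of the observations, outcomes and advice is unchanged if the masks of unexposed offers are computed with zero in place of their advice. This has two consequences.

First, $(j_s)$ can be generated by a bandit algorithm. That algorithm simulates key phase $s$, plays $j_s$, and uses the observed loss $\ell_s(j_s)$ to simulate the betting phase. We may therefore choose the losses so that (8) holds.

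Second, before slot $1$ of bet $(s,b)$, the observations depend on $Y_{s,b}$ only through the advice bit of the exposed offer. If no offer is exposed, the last term of (10) has conditional mean zero. Otherwise, the conditional mean of $Y_{s,b}-\frac12$ given that advice bit is $\pm\mu_s(j_s)/2$, with each sign equally likely. The last term of (10) then has conditional mean at most $M\mu_s(j_s)/4$.

**Step 5: Final bound.** Since $\mu_s\ge\frac12$, Step 4 gives
$$\mathbb E[\mathrm{Rev}]\le\frac{SdB}2+\frac{dM}4\,\mathbb E\Big[\sum_s\mu_s(j_s)-\frac12\sum_{s\ge2}\mathbb I\{j_s\ne j_{s-1}\}\Big].$$
Subtract this from (13) for the best offer $i$. The expected regret is at least $dM/8$ times the left side of (8).

For $C$ large enough, $S\ge\max\{N,6\}$ and the term $-1$ in (8) is absorbed. The expected regret is then
$$\Omega\Big(\frac{B^2N^{1/3}S^{2/3}}{\log S}\Big)=\Omega\Big(\frac{(B^2NT^2)^{1/3}}{\log T}\Big).$$
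The instance was drawn independently of the platform's coins, so some realization has at least this regret. ∎

### C.2 PROOF OF THEOREM 4

We implement the same program with $N=2$. Put $\tau=1/T$.

In three customer classes the lists agree, and charge $\tau$, $\frac12$ and $1$. Customers of value $1$ in the first class supply the jobs that previously paid nothing by default. Customers of value $1$ in the second class supply the jobs paying $\frac12$. Customers of value $Y$ in the third class supply slot $1$ of a bet. If $Y=0$ they make no request, and the invariants still hold after the bet.

Customers of the fourth class are *signals*. List 1 charges them $\tau/2$ and list 2 charges them $\tau$. The first and fourth classes together contribute at most one to any revenue.

**Inputs.** A one-bit input consists of a signal whose job of size $M$ jumps to slot $1$, followed by a first-class customer whose job of size $M$ jumps to slot $0$. For signal values $0,\tau/2,\tau$, the two static policies receive the bits
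$$(b_1,b_2)=(0,0),\quad(1,0),\quad(1,1),$$
respectively. Every pair of mask bits is a sum of two such pairs. A mask can therefore be delivered by two inputs, using the accumulator.

**Keys.** For each of the 15 nonzero vectors $\alpha\in\mathbb F_2^4$, use a *batch* of $\lceil2\ln T\rceil$ signals with independent values uniform on $\{0,\tau/2,\tau\}$. The key of list $i$ is the sum of $b_i\alpha$ over the signals of all 15 batches. It is added to the accumulator one term at a time.

Posting list 1 and seeing a request leaves $b_2$ uniform. Posting list 2 and seeing no request leaves $b_1$ uniform. In these cases we call the remaining bit *hidden*. In the other cases both bits are known. Given the observations, the hidden bits are independent and uniform.

Whichever list is posted, a signal produces a hidden bit with probability $\frac23$. Thus, except with probability at most $T\cdot3^{-2\ln T}\le1/T$, every batch contains a hidden bit.

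Say that a key of list $i$ is *read* if at most seven of its batches contain a hidden bit of list $i$. Reveal read keys to the platform. If all 15 batches contain a hidden bit, at most one list's key is read. An unread key is uniform, because any eight distinct nonzero vectors span $\mathbb F_2^4$.

Step 4 of Appendix C.1 therefore applies until the first batch with no hidden bit. If such a batch occurs, let the bandit algorithm continue arbitrarily. This changes the expected regret bound by $O(1)$.

A stage now takes $O(B^2\log T)$ rounds, so $S=\Theta(T/(B^2\log T))$. For $C$ large enough, Step 5 gives regret
$$\Omega\Big(\frac{B^2S^{2/3}}{\log S}\Big)-O(1)=\Omega\Big(\frac{(B^2T^2)^{1/3}}{\log^{5/3}T}\Big).\qquad∎$$
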